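# Average Number of Frequent Patterns: Comparing Bernoulli and Markovian Databases over All Thresholds is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Lhote, Rioult and Soulet estimated the average number of frequent patterns in two models of random databases. Their constants are explicit in the* BERNOULLI *model, but not in the* MARKOVIAN *one. We show a limit to how explicit the second analysis can be made. We consider stationary* MARKOVIAN *sources with positive transition probabilities, and compare each with the* BERNOULLI *source of the same density. If the two sources differ, the* MARKOVIAN *one gives, on average, either exponentially more frequent patterns at all large fixed thresholds, or exponentially fewer at all of them. We prove that no algorithm decides which case occurs. This holds for rational sources of one fixed order, of any prescribed rational density, and arbitrarily close to the* BERNOULLI *source. We also find the average size of the largest frequent pattern for thresholds between logarithmic and proportional, and prove that its equivalence with the* BERNOULLI *value is undecidable. Finally, when the order is part of the input, deciding whether the* BERNOULLI *equivalent for proportional thresholds remains valid is equivalent to the Positivity Problem for linear recurrences.*

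## 1 Introduction

The cost of mining a database depends on the number of its frequent patterns and, for level-wise algorithms such as A-PRIORI [1], on the size of the largest one. Independent items give simple formulas for these quantities. Since real items are correlated, one would like to know at least in which direction these formulas err.

Lhote, Rioult and Soulet [10] analysed a BERNOULLI and a MARKOVIAN model. With $m$ items and a fixed threshold $\gamma$, the average number of frequent patterns has exponential order $\theta_\gamma^m$. In the first model, $\theta_\gamma=1+p^\gamma$, where $p$ is the density. In the second, it is an eigenvalue of a matrix which depends on $\gamma$. For proportional thresholds, they give an equivalent in the first model and an upper bound in the second. The average size of the largest frequent pattern is one of their open problems. The analysis was later extended to dynamical sources [9], and Bodini [6] recently obtained precise asymptotics for the closed patterns of the BERNOULLI model.

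One may hope to complete these results by a criterion which reads the transition probabilities and tells whether the correlations increase the number of patterns. In this article, we prove that there is no effective criterion. For stationary sources with positive transitions, the sign of $\theta_\gamma-(1+p^\gamma)$ always stabilises as $\gamma$ grows. But from any Turing machine we build such a source, of order 1429, whose final sign is positive exactly when the machine halts.

The closest earlier results come from automata theory. Bell, Halava and Hirvensalo [4] and Bell [3] encode Hilbert's tenth problem in probabilistic automata reading bounded languages. Blondel and Tsitsiklis [5] prove undecidability for the joint spectral radius, a relative of the constant $\rho$ below. For a single chain, Akshay et al. [2] and Vahanwala [13] relate reachability to the Positivity Problem. We borrow two ideas from this line of work: evaluating a polynomial with a weighted automaton, and turning signed weights into a small perturbation of a positive chain, which goes back to Turakainen [12].

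These reductions do not apply directly to databases. The state of our source consists of its last items, so patterns can inspect it. The source has no clock, and must emit every word with positive probability. Moreover, we count *all* patterns, including those which encode nothing. Our main construction meets these constraints, with the help of two classical tools, error-correcting codes and prefix synchronisation [7]. We know of no earlier undecidability result for the average number of frequent patterns.

## 2 Database models

### 2.1 Definitions and notations

A database has $m$ items $1,\dots,m$ and $n$ transactions, which are sets of items. A *pattern* is a set of items. It is *$\gamma$-frequent* if at least $\gamma$ transactions contain it. It is *$\gamma$-closed* if, in addition, no other item belongs to all the transactions containing it.

We write $F_{m,n,\gamma}$ and $C_{m,n,\gamma}$ for the average numbers of $\gamma$-frequent and $\gamma$-closed patterns, and $L_{m,n,\gamma}$ for the average size of the largest $\gamma$-frequent pattern.

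Transactions are independent and identically distributed. If $\mu(A)$ is the probability that a transaction contains $A$, then

$$F_{m,n,\gamma}=\sum_{A\subseteq\{1,\dots,m\}}\Pr[\mathrm{Bin}(n,\mu(A))\ge\gamma].\tag{1}$$

### 2.2 Hypotheses

**Sizes.** In asymptotic statements on databases, the source is fixed, $n\to\infty$, and we keep the hypothesis of [10]:

$$(\mathcal H_1)\qquad \log m\sim c\log n,\quad c>0.$$

**Thresholds.** A threshold is

- *fixed* if $\gamma$ is a constant;
- *intermediate* if $\gamma/\log m\to\infty$ and $\gamma/n\to0$;
- *proportional* if $\gamma=\lceil rn\rceil$ for a constant $r\in\,]0,1[$.

### 2.3 BERNOULLI model

**Model 1.** *Each item belongs to each transaction independently, with probability $p\in\,]0,1[$.*

Here $\mu(A)=p^{|A|}$. The averages in this model are written $F^B$, $C^B$ and $L^B$.

### 2.4 MARKOVIAN model

**Model 2.** *A transaction is the set of positions of the ones in a word $X_1\cdots X_m$ emitted by a binary Markov chain of order $k$, with transition probabilities $p_{w\to a}$ for $w\in\{0,1\}^k$ and $a\in\{0,1\}$. The source is* regular *if all these probabilities are positive and the initial distribution is the stationary one. It is* rational *if they are rational.*

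A regular source extends to a stationary process on $\mathbb Z$, so $\mu$ is invariant under translation. Its *density* is $p=\mu(\{0\})$. We always compare it with the BERNOULLI model of parameter $p$.

Let $P$ be the transition matrix on words of length $k$, and $\pi$ its stationary row vector. Let $D$ be the diagonal projection on the words ending with 1. Then

$$Z_m:=\sum_{A\subseteq\{1,\dots,m\}}\mu(A)^\gamma=\pi^{\otimes\gamma}\big(P^{\otimes\gamma}+(PD)^{\otimes\gamma}\big)^m\mathbf 1 .$$

Let $\theta_\gamma$ be the spectral radius of the matrix in parentheses. Both vectors are positive, so $Z_m^{1/m}\to\theta_\gamma$. By (1), $Z_m\le F_{m,n,\gamma}\le\binom n\gamma Z_m$. Hence $F_{m,n,\gamma}^{1/m}\to\theta_\gamma$ for a fixed threshold, and $\theta_\gamma$ is the constant of [10, Theorem 1].

## 3 Theoretical results

The first two theorems identify what governs the comparison of the models. The third is our main result.

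**Theorem 1 (Fixed threshold).** *Consider a regular source of density $p$ which is not the* BERNOULLI *source. Let $h$ be the smallest size of a pattern with $\mu(A)\ne p^{|A|}$.*

- *If some pattern of size $h$ has $\mu(A)>p^h$, then $\theta_\gamma>1+p^\gamma$ for all large $\gamma$.*
- *Otherwise, $\theta_\gamma<1+p^\gamma$ for all large $\gamma$.*

Thus, at large fixed thresholds, $F/F^B$ is exponentially large or exponentially small in $m$. At order 1 the answer is immediate. If $\lambda\neq0$ is the second eigenvalue of $P$, then $\mu(\{0,2\})=p^2+p(1-p)\lambda^2$. The first case therefore holds, even when neighbouring items are negatively correlated.

**Theorem 2 (Largest frequent pattern).** *For a regular source, put $\rho=\sup_{A\neq\emptyset}\mu(A)^{1/|A|}$. Then $p\le\rho<1$ and, for every intermediate threshold,*

$$L_{m,n,\gamma}\sim\frac{\log(n/\gamma)}{\log(1/\rho)} .$$

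For these sources and thresholds, this answers the question of [10] on the number of steps of A-PRIORI.

**Theorem 3 (Undecidability).** *Fix rational numbers $p\in\,]0,1[$ and $\delta>0$. From a Turing machine, one can compute a regular rational source of order $1429$ and density $p$, in which any $58$ items are independent and $|p_{w\to1}-p|\le\delta$ for all $w$, with the following properties.*

*(a) If the machine does not halt, then:*

- *$F_{m,n,\gamma}\le F^B_{m,n,\gamma}$ for all $m,n,\gamma$;*
- *$\theta_\gamma<1+p^\gamma$ for all large $\gamma$, and $\rho=p$;*
- *$C_{m,n,\gamma}\le C^B_{m,n,\gamma}+o(1)$ for every proportional threshold.*

*(b) If the machine halts, then:*

- *$\theta_\gamma>1+p^\gamma$ for all large $\gamma$, and $\rho>p$;*
- *for some proportional threshold, $F_{m,n,\gamma}-F^B_{m,n,\gamma}$ and $C_{m,n,\gamma}-C^B_{m,n,\gamma}$ are at least $m-O(1)$.*

**Corollary 1.** *For regular rational sources of order $1429$ and given rational density $p$, each of these questions is undecidable.*

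1. *Is $\theta_\gamma>1+p^\gamma$ for all large $\gamma$?*
2. *Is $F_{m,n,\gamma}\le F^B_{m,n,\gamma}$ for all $m,n,\gamma$?*
3. *Is $L_{m,n,\gamma}\sim L^B_{m,n,\gamma}$ for $m=n$ and $\gamma=\lceil\sqrt n\,\rceil$?*
4. *Is $C_{m,n,\gamma}\le C^B_{m,n,\gamma}+o(1)$ for every proportional threshold?*

Each single $\theta_\gamma$ is a computable algebraic number. This turns Theorem 3 into a lower bound on the threshold at which the comparison settles.

**Corollary 2.** *Let $g$ be any computable function from rational sources to integers. There is a regular rational source $\mathcal S$ of order $1429$ such that $\theta_\gamma\le1+p^\gamma$ for every $\gamma\le g(\mathcal S)$, although $\theta_\gamma>1+p^\gamma$ for all large $\gamma$.*

The last result concerns the equivalent $m^s/s!$, where $s=\lfloor\log r/\log p\rfloor$, which [10] gives for the BERNOULLI model only. The *Positivity Problem* takes a rational square matrix $M$ and rational vectors $\mathbf a,\mathbf b$, and asks whether $\mathbf aM^d\mathbf b\ge0$ for all $d\ge0$. As far as we know, its decidability is open; see [11] for the Diophantine obstacles.

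**Theorem 4 (Proportional threshold).** *For a regular source, the following are equivalent:*

1. *$F_{m,n,\lceil rn\rceil}\sim m^s/s!$ for every $r\in\,]0,1[$ which is not a power of $p$;*
2. *the same holds for $C_{m,n,\lceil rn\rceil}$;*
3. *$\mu(\{0,d\})\le p^2$ for all $d\ge1$.*

*Deciding this property for regular rational sources of arbitrary order, and the Positivity Problem, reduce to each other.*

## 4 Proofs

### 4.1 Basic estimates

**Lemma 1.** *For a regular source, there are $q,\alpha\in\,]0,1[$ and $g_0$ such that:*

*(a) $\mu(A\cup\{j\})\le q\,\mu(A)$ whenever $j\notin A$;*

*(b) $\left|\log\dfrac{\mu(A\cup A')}{\mu(A)\mu(A')}\right|\le\alpha^g$ whenever $\min A'-\max A\ge g\ge g_0$.*

*Proof.* (a) Consider words on an interval which contains $A\cup\{j\}$ and starts more than $k$ positions before $j$. Changing bit $j$ from 1 to 0 alters at most $k+1$ transition factors in the probability of a word. So $q=1/(1+p_{\min}^{k+1})$ works, where $p_{\min}$ is the least transition probability.

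(b) The matrix $P^k$ is positive, so $P^g(w,w')/\pi_{w'}\to1$ exponentially fast. Apply the Markov property at times $\max A$ and $\min A'$. ∎

**Lemma 2.** *Let $N_m(x)$ be the number of patterns $A\subseteq\{1,\dots,m\}$ with $\mu(A)\ge x$. For a regular source, $\gamma=\lceil rn\rceil$ and any $\varepsilon>0$, we have $F_{m,n,\gamma}-C_{m,n,\gamma}\to0$ and*

$$N_m(r+\varepsilon)-o(1)\le F_{m,n,\gamma}\le N_m(r-\varepsilon)+o(1).$$

*Proof.* Choose $j_0$ with $q^{rj_0}<1/2$. Patterns of size at least $j_0$ contribute at most $\sum_{j\ge j_0}2^n(mq^{\gamma})^j=o(1)$ to $F$. Enlarge $j_0$ so that none of them has $\mu(A)\ge r$.

Only polynomially many patterns remain. By Hoeffding's inequality, the relative frequency of each differs from $\mu(A)$ by $\varepsilon$ or more with probability at most $2e^{-2\varepsilon^2n}$. This gives the two bounds. Finally, condition on the set of transactions containing $A$. If it has at least $\gamma$ elements, Lemma 1(a) shows that $A$ fails to be closed with probability at most $mq^\gamma$, which is exponentially small. ∎

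### 4.2 Proof of Theorem 1

Here limits are taken as $\gamma\to\infty$. Put $z=p^\gamma$. Fix an integer $a$ with $\alpha^a<p^h$, and set $G=a\gamma$ and $\eta=\gamma\alpha^G$. Thus $\eta=o(z^h)$.

For $0<v<1$, let $\Sigma(v)=\sum_{\min A=0}\mu(A)^\gamma v^{\max A}$. By stationarity,

$$\sum_m(Z_m-1)v^m=\frac{v}{(1-v)^2}\,\Sigma(v).$$

So $\Sigma(v)$ converges if $v<1/\theta_\gamma$ and diverges if $v>1/\theta_\gamma$.

A *cluster* is a finite set $K$ with $\min K=0$ whose consecutive elements differ by at most $G$. There are $G^{j-1}$ clusters of size $j$. Put

$$S(v)=\sum_K\mu(K)^\gamma v^{\max K},\qquad T(v)=\frac{v^{G+1}}{1-v}\,S(v).$$

For large $\gamma$ we have $Gq^\gamma<1$, so both functions are continuous on $]0,1[$.

Every nonempty pattern splits uniquely into translated clusters separated by gaps larger than $G$. By Lemma 1(b), each such gap changes $\mu^\gamma$ by a factor between $e^{-\eta}$ and $e^\eta$, compared with independence. Therefore

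$$S(v)\sum_{j\ge0}\big(e^{-\eta}T(v)\big)^j\le\Sigma(v)\le S(v)\sum_{j\ge0}\big(e^{\eta}T(v)\big)^j .$$

Let $v_0=1/(1+z)$. By continuity, $T(v_0)>e^\eta$ implies $\theta_\gamma>1+z$, and $T(v_0)<e^{-\eta}$ implies $\theta_\gamma<1+z$.

Since $z\sum_{g=1}^Gv_0^g=1-v_0^G$, we have $\sum_Kz^{|K|}v_0^{\max K}=z/v_0^G$. Also $v_0/(1-v_0)=1/z$. Hence

$$T(v_0)-1=\frac{v_0^G}{z}\,\Delta,\qquad \Delta=\sum_{|K|\ge h}\big(\mu(K)^\gamma-z^{|K|}\big)v_0^{\max K},$$

and $v_0^G\to1$. Fix a pattern $K^*$ of size $h$ and minimum 0 with $\mu(K^*)=\lambda p^h$ and $\lambda\neq1$, taking $\lambda>1$ if possible. It is a cluster for large $\gamma$.

If $\lambda>1$, then for large $\gamma$,

$$\Delta\ge z^h\Big(\lambda^\gamma v_0^{\max K^*}-\sum_{j\ge h}G^{j-1}z^{j-h}\Big)\ge z^h,$$

because the inner sum is $O(\gamma^{h-1})$.

Otherwise, all terms of size $h$ are nonpositive. Lemma 1(a) gives $\mu(K)\le p^hq^{|K|-h}$ for larger clusters. Thus

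$$\Delta\le z^h\Big((\lambda^\gamma-1)v_0^{\max K^*}+\sum_{j>h}G^{j-1}q^{(j-h)\gamma}\Big)=-z^h(1-o(1)).$$

In both cases $T(v_0)-1$ has the required sign, and its modulus is eventually at least $z^{h-1}/2$. Since $\eta=o(z^h)$, the theorem follows. ∎

### 4.3 Proof of Theorem 2

Singletons and Lemma 1(a) give $p\le\rho\le q$. Put $\Lambda=\log(n/\gamma)/\log(1/\rho)$, which tends to infinity, and fix $\varepsilon>0$. For large $n$ and all $j\ge(1+\varepsilon)\Lambda$, a frequent pattern of size $j$ exists with probability at most

$$m^j\binom n\gamma\rho^{j\gamma}\le m^j\big(e\rho^{\,j-\Lambda}\big)^\gamma\le e^{-j}.$$

The last step uses $j-\Lambda\ge j\varepsilon/(1+\varepsilon)$ and $\gamma/\log m\to\infty$. Summing over $j$ gives $L_{m,n,\gamma}\le(1+\varepsilon)\Lambda+O(1)$.

Conversely, fix $0<\rho'<\rho$ and a pattern $K$ with $\mu(K)>\rho'^{|K|}$. By Lemma 1(b), a union of $i$ translates of $K$, separated by a large constant gap, has probability at least $\rho'^{\,i|K|}$. Take the largest $i$ for which this bound is at least $2\gamma/n$. The union spans $O(\log n)=o(m)$ positions. By Chebyshev's inequality, it is frequent with probability tending to 1. Its size is equivalent to $\log(n/\gamma)/\log(1/\rho')$. Let $\rho'$ tend to $\rho$. ∎

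### 4.4 From an automaton to a source

Let $h\ge2$. An *$h$-automaton* is a finite directed multigraph in which each edge $e$ has a letter $a_e\in\{0,1\}$ and a rational weight $c_e$. It has two distinguished states, $\mathsf{in}$ and $\mathsf{out}$, and satisfies three conditions:

- no edge enters $\mathsf{in}$ or leaves $\mathsf{out}$;
- every edge entering $\mathsf{out}$ has letter 1;
- every path from $\mathsf{in}$ to $\mathsf{out}$ spells a word $1\,0^{x_1-1}1\cdots1\,0^{x_{h-1}-1}1$ with $x_1,\dots,x_{h-1}\ge1$.

Paths may repeat states, and the weight of a path is the product of its edge weights. Let $Q(x)$ be the total weight of the paths from $\mathsf{in}$ to $\mathsf{out}$ which spell the word associated with $x$.

A *code of length $\ell$* assigns a set $R_u\subseteq\{1,\dots,\ell\}$ to each state $u$. We require $R_{\mathsf{in}}=R_{\mathsf{out}}=\emptyset$, and $|R_u\triangle R_v|>h$ for every other pair of distinct states.

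**Proposition 1.** *Take an $h$-automaton, a code of length $\ell$, and rationals $p\in\,]0,1[$ and $\delta>0$. Put $b=3\ell+7$. One can compute a regular rational source of order $2b-1$, with $|p_{w\to1}-p|\le\delta$ for all $w$, such that:*

*(i) If $A$ has $h$ items with consecutive gaps $bx_1,\dots,bx_{h-1}$, where the $x_i$ are positive integers, then $\mu(A)-p^h$ has the sign of $Q(x)$. Every other pattern of size at most $h$ has $\mu(A)=p^{|A|}$.*

*(ii) If $Q(x)\le0$ for all $x$, then $\mu(A)\le p^{|A|}$ for patterns of every size.*

The source is a perturbation of independent bits. When words of a special form, called blocks, occur side by side, the perturbation runs the automaton across them. The states are stored in registers which $h$ items cannot read. A pattern with enough items to read a register is penalised by more than it can gain.

*Proof.* Throughout, $\mathbb E$ refers to independent bits $(X_j)_{j\in\mathbb Z}$ of parameter $p$. We write $\mathbb E_t$ for the expectation given $(X_j)_{j\le t}$, and $\mathbb E_A$ for the expectation given $X_j=1$ for all $j\in A$. Brackets around a statement denote its indicator.

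**Step 1: blocks.** *Window $t$* consists of the positions $t-b+1,\dots,t$. It is a *block* if it reads

$$1110\;\;f\,o\,0\;\;y_1y_1'0\;\;\cdots\;\;y_\ell y_\ell'0 .$$

Let $I_t$ be the indicator of this event. The free positions of the window are its *flag* $f$, its *output* $o$ and its *register* $y_1,y'_1,\dots,y_\ell,y'_\ell$. The variable $I_t$ does not depend on them.

Distinct blocks never overlap. Indeed, a block has forced zeros at its positions $4,7,\dots,b$. If a second block started at one of its positions $2,\dots,b$, the prefix $111$ would cover one of these zeros.

**Step 2: the perturbation.** Put $\sigma(X)=(X-p)/(1-p)$, so that $\mathbb E\sigma(X_j)=0$ and $\sigma(1)=1$. In a window, put $\tau_i=y_i-y_i'$ and

$$\xi_u=\prod_{i=1}^\ell\tau_i^2\prod_{i\in R_u}\tau_i,\qquad \psi=\sum_{|S|=h+1}\ \prod_{j\in S}\sigma(X_j),$$

where $S$ ranges over sets of register positions. Since $\tau_i^3=\tau_i$,

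$$\xi_u\xi_v=\prod_{i=1}^\ell\tau_i^2\prod_{i\in R_u\triangle R_v}\tau_i .\tag{2}$$

An extra index $t$ indicates the window. Define the *link* and the *penalty*

$$U_t=I_{t-b}(1-f_{t-b})\,I_t\sum_{e:u\to v}c_e\,\xi_{u,t-b}\,\xi_{v,t}\,\sigma(o_t)^{a_e}\,\big[f_t=[v=\mathsf{out}]\big],\qquad V_t=I_tf_t\psi_t .$$

Let $\Gamma\ge1$ be a rational bound on $|U_t|$ and $|V_t|$, and let $\beta=\min(p,1-p)^b$. For a rational $0<\kappa\le1/(8b\Gamma)$, set

$$\varepsilon=\frac{\kappa\beta}{24\Gamma},\qquad \phi_t=\varepsilon U_t-\kappa V_t .$$

Then $|\phi_t|\le2\kappa\Gamma\le1/(4b)$, and

$$\phi_t\phi_{t'}=0\ \text{ if }0<|t-t'|<b,\qquad \mathbb E_{t-b}\,\phi_t=0 .\tag{3}$$

The first identity holds because blocks do not overlap. For the second, each term of $\phi_t$ has a centred factor in window $t$ which is independent of its other factors. This factor is $\psi_t$ in the penalty. In the link, it is $\xi_{v,t}$ if $v\neq\mathsf{out}$, and $\sigma(o_t)$ if $v=\mathsf{out}$.

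**Step 3: the source.** Let $k=2b-1$ and

$$H_t=1+\sum_{i=1}^{b-1}\mathbb E_t\,\phi_{t+i}.$$

This is a function of $X_{t-k+1},\dots,X_t$ with rational values in $[3/4,5/4]$. Given these $k$ bits, define the probability of the next bit $X_{t+1}$ to be

$$p^{X_{t+1}}(1-p)^{1-X_{t+1}}\,\frac{(1+\phi_{t+1})H_{t+1}}{H_t}.$$

By (3), the numerator of the fraction equals $1+\sum_{i=1}^{b}\mathbb E_{t+1}\phi_{t+i}$, and its expectation under $\mathbb E_t$ is $H_t$. So the two probabilities sum to 1. They are positive, rational and independent of $t$. As $\kappa\to0$ they tend to $p$ and $1-p$, and we fix $\kappa$ so that the bound $\delta$ holds. Our source is the stationary version of this chain.

To compute $\mu$, start the chain instead with $X_{-k+1},\dots,X_0$ having density $H_0$ with respect to independent bits. This is possible since $\mathbb EH_0=1$. Put $\Pi_t=\prod_{i=1}^t(1+\phi_i)$, with $\Pi_t=1$ for $t\le0$. By telescoping and (3), the law up to time $t$ has density

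$$H_t\Pi_t=\mathbb E_t\,\Pi_{t+b-1}.$$

Fix a finite set $A$ of positive integers and put $Y_t=\mathbb E_A\Pi_t$. For all large $t$, the probability that this chain contains $A$ is $p^{|A|}Y_t$. As $A$ is translated to infinity, this probability tends to $\mu(A)$. It therefore suffices to study $Y_t$.

**Step 4: a recurrence.** Since blocks do not overlap, $I_t\Pi_{t-1}=I_t\Pi_{t-b}$. Since $(1-f_t)V_t=0$, for $t\ge1$ we also have

$$I_t(1-f_t)\Pi_t=I_t(1-f_t)(1+\varepsilon U_t)\Pi_{t-b}.$$

The link $U_t$ contains the factor $I_{t-b}(1-f_{t-b})$, so this identity can be applied repeatedly. We obtain

$$\Pi_t=\Pi_{t-1}-\kappa V_t\Pi_{t-b}+\sum_{j=1}^{\lceil t/b\rceil}\varepsilon^j\,U_tU_{t-b}\cdots U_{t-(j-1)b}\,\Pi_{t-(j+1)b}.$$

In each product, the factor $\Pi$ depends on positions disjoint from those of the other factors. With $W_{t,j}=\mathbb E_A(U_t\cdots U_{t-(j-1)b})$, this gives

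$$Y_t=Y_{t-1}-\kappa\,\mathbb E_A(V_t)\,Y_{t-b}+\sum_{j=1}^{\lceil t/b\rceil}\varepsilon^jW_{t,j}\,Y_{t-(j+1)b}.\tag{4}$$

**Step 5: the coefficients.** Call a window *heavy* if $A$ contains none of its forced zeros and more than $h$ of its register positions. If $A$ contains $d$ register positions of window $t$, then $\mathbb E_AV_t=\mathbb E_A(I_tf_t)\binom d{h+1}$. Hence

$$\mathbb E_AV_t\ge\beta\ \text{ if window $t$ is heavy},\qquad \mathbb E_AV_t=0\ \text{ otherwise}.\tag{5}$$

The coefficient $W_{t,j}$ involves the windows $t_i=t-(j-i)b$ for $0\le i\le j$. Suppose that none of them is heavy. We claim that

$$W_{t,j}=\omega\sum_xQ(x).\tag{6}$$

Here $x$ ranges over the vectors with $x_1+\dots+x_{h-1}=j-1$ such that $A$ contains the output positions of the $h$ windows

$$t_1,\quad t_1+bx_1,\quad t_1+b(x_1+x_2),\quad\dots,\quad t.$$

The factor $\omega\ge0$ is the probability, under $\mathbb E_A$, that the $j+1$ windows are blocks, that their flags are $0,\dots,0,1$, and that all their $\tau_i$ are nonzero.

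If $A$ contains a forced zero of one of these windows, both sides of (6) vanish. Otherwise, $A$ contains at most $h$ positions of each register. If $R_u\ne R_v$, some pair of positions indexed by $R_u\triangle R_v$ is then disjoint from $A$. By (2), $\mathbb E_A(\xi_u\xi_v)=0$ in that window. Likewise $\mathbb E_A\xi_u=0$ if $R_u\neq\emptyset$.

Now expand the product of links, choosing an edge $e_i:u_i\to v_i$ in $U_{t_i}$. For a term to have nonzero expectation:

- the first register forces $u_1=\mathsf{in}$, and the last forces $v_j=\mathsf{out}$;
- the flags force $v_i\ne\mathsf{out}$ for $i<j$;
- the other registers then force $v_i=u_{i+1}$.

So the edges form a path from $\mathsf{in}$ to $\mathsf{out}$. For every such path, the forced bits, flags and registers contribute the same factor $\omega$. The outputs contribute 1 if $A$ contains the output position of window $t_i$ whenever $a_{e_i}=1$, and 0 otherwise. This proves (6).

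**Step 6: proof of (i).** If $|A|\le h$, no window is heavy. By (6), $W_{t,j}$ vanishes unless $A$ consists exactly of the $h$ output positions listed above. In that case $A$ determines $t$, $j$ and $x$. The corresponding term does occur in (4), because $t_1\ge\min A\ge1$. Moreover, $\omega$ is positive and depends only on $j$.

By (4) and (5), the final value of $Y$ is therefore $1+\varepsilon^j\omega Q(x)$ when $A$ has $h$ items with gaps $bx_1,\dots,bx_{h-1}$. It is 1 otherwise. These values are invariant under translation, which proves (i).

**Step 7: proof of (ii).** Suppose $Q\le0$. By (6), $W_{t,j}\le0$ unless one of its windows is heavy. In all cases $|W_{t,j}|\le\Gamma^j$.

Since $\Pi_t>0$ and $|\phi_t|\le1/(4b)$, we have $|Y_t/Y_{t-1}-1|\le1/(4b)$. So $Y$ changes by a factor between $1/2$ and $2$ in at most $b$ steps. Dividing (4) by $Y_{t-1}$ and using (5), we get

$$\frac{Y_t}{Y_{t-1}}-1\le-\frac{\kappa\beta}2\,[t\text{ heavy}]+2\sum_{j\ge1}(2\varepsilon\Gamma)^j\sum_{i=0}^j[t-ib\text{ heavy}].$$

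There are finitely many heavy windows, say $\nu$, and all have positive index. Sum over $t$ and use $\log y\le y-1$. For all large $t$,

$$\log Y_t\le\nu\Big(-\frac{\kappa\beta}2+2\sum_{j\ge1}(j+1)(2\varepsilon\Gamma)^j\Big).$$

Now $2\varepsilon\Gamma=\kappa\beta/12$, and $\sum_{j\ge1}(j+1)y^j\le3y$ for $0\le y\le1/5$. The right side is thus nonpositive, so $Y_t\le1$. ∎

### 4.5 Proof of Theorem 3 and its corollaries

We use Jones's form of the Davis–Putnam–Robinson–Matiyasevich theorem [8]. *For every recursively enumerable set $E$, there is an integer polynomial $J(a,x_1,\dots,x_{58})$, of degree at most 4 in $x$, such that $a\in E$ if and only if $J(a,x)=0$ has a solution in natural numbers.* After a shift, the unknowns range over the positive integers.

Take for $E$ the halting set, and for $a$ the index of the machine. Put

$$Q(x)=1-2J(a,x)^2 .$$

This polynomial has degree at most 8. On positive integer vectors, it equals 1 at the solutions and is negative elsewhere. Write it as

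$$Q(x)=\sum_{\mathbf d}q_{\mathbf d}\prod_{i=1}^{58}\binom{x_i-1}{d_i},\qquad d_1+\dots+d_{58}\le8 .$$

We build a $59$-automaton. Besides $\mathsf{in}$ and $\mathsf{out}$, its states are the triples $(\mathbf d,i,l)$ with $1\le i\le58$ and $0\le l\le d_i$.

- The edges of letter 0 are a loop at each triple, and $(\mathbf d,i,l)\to(\mathbf d,i,l+1)$ for $l<d_i$.
- The edges of letter 1 are $\mathsf{in}\to(\mathbf d,1,0)$, then $(\mathbf d,i,d_i)\to(\mathbf d,i+1,0)$ for $i<58$, and $(\mathbf d,58,d_{58})\to\mathsf{out}$.

The edge $\mathsf{in}\to(\mathbf d,1,0)$ has weight $q_{\mathbf d}$, and all other weights are 1. Exactly $\binom{x_i-1}{d_i}$ paths from $(\mathbf d,i,0)$ to $(\mathbf d,i,d_i)$ spell $0^{x_i-1}$. So the automaton computes $Q$.

There are at most $66\binom{66}8<2^{39}$ triples. Choose a code of length $\ell=236$ greedily, starting from $\emptyset$. With $H_2$ the binary entropy, each chosen set excludes at most

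$$\sum_{i\le59}\binom{236}i\le2^{236H_2(1/4)}<2^{192}$$

sets. At least $2^{44}$ sets can thus be chosen, which is enough.

Proposition 1 now gives a source of order $6\cdot236+13=1429$. By (i), its density is $p$ and any 58 items are independent. Since $Q$ never vanishes on positive integer vectors, Theorem 1 applies with $h=59$.

*If the machine does not halt*, then $Q<0$, and (ii) gives $\mu(A)\le p^{|A|}$ for every $A$. Hence $\rho=p$, and $F\le F^B$ by (1). The second case of Theorem 1 applies. For a proportional threshold, Lemma 2 gives $C\le F\le F^B=C^B+o(1)$.

*If the machine halts*, some pattern $K$ of size 59 has $p^{59}<\mu(K)\le p^{58}$. Hence $\rho>p$, and the first case of Theorem 1 applies. Choose $r$ with $p^{59}<r<\mu(K)$. Counting the translates of $K$ in Lemma 2 gives

$$F\ge C\ge\sum_{j\le58}\binom mj+m-O(1),\qquad C^B\le F^B\le\sum_{j\le58}\binom mj+o(1).$$

This proves Theorem 3.

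Corollary 1 follows, using Theorem 2 for its third question. Suppose Corollary 2 failed for some $g$. For our sources, halting would then imply $\theta_\gamma>1+p^\gamma$ for some $\gamma\le g(\mathcal S)$. Non-halting implies $\theta_\gamma\le1+p^\gamma$ for every $\gamma$. Finitely many comparisons of algebraic numbers would decide the halting problem. ∎

### 4.6 Proof of Theorem 4

Conditions 1 and 2 are equivalent by Lemma 2.

If $\mu(\{0,d\})>p^2$, choose $r$ strictly between these two numbers. Then $s=1$, but the singletons and the translates of $\{0,d\}$ give $F\ge2m-O(1)$. So condition 1 implies condition 3.

Assume condition 3, and choose $\varepsilon>0$ with $p^{s+1}<r-\varepsilon<r+\varepsilon<p^s$. The case $s=0$ is immediate from Lemma 2. For $s\geq1$, cut patterns into parts at the gaps larger than a large constant $G$. By Lemma 1(b), patterns made of $s$ isolated items have $\mu\ge r+\varepsilon$. Their number is equivalent to $m^s/s!$.

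A pattern with more than $s$ items and at least $s$ parts contains either $s+1$ items from different parts, or a pair from one part and $s-1$ items from distinct other parts. By condition 3 and Lemma 1(b), its probability is at most $p^{s+1}e^{s\alpha^G}<r-\varepsilon$. Patterns with $\mu\ge r-\varepsilon$ have bounded size, so only $O(m^{s-1})$ of them have fewer than $s$ parts. Hence $N_m(r-\varepsilon)\le m^s/s!+O(m^{s-1})$, and Lemma 2 gives condition 1.

Since $p^2-\mu(\{0,d\})=p^2-\pi DP^dD\mathbf 1$, condition 3 is an instance of the Positivity Problem. Conversely, given $\mathbf a,M,\mathbf b$, build a $2$-automaton with one inner state per row of $M$, and these edges:

- $\mathsf{in}\to i$, of letter 1 and weight $-\mathbf a_i$;
- $i\to j$, of letter 0 and weight $M_{ij}$;
- $j\to\mathsf{out}$, of letter 1 and weight $\mathbf b_j$.

Then $Q(x)=-\mathbf aM^{x-1}\mathbf b$. Disjoint sets of three elements for the inner states provide a code. By Proposition 1(i), the resulting source satisfies condition 3 exactly when $\mathbf aM^d\mathbf b\ge0$ for all $d\ge0$. ∎

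## 5 Conclusion

For a regular source, correlations have a definite effect on the average number of frequent patterns at large fixed thresholds, but no algorithm finds its direction from the transition probabilities. Nor can an algorithm tell whether they change the leading term of the number of steps of A-PRIORI at intermediate thresholds. Any refinement of the MARKOVIAN results of [10] which settles these comparisons effectively must therefore restrict the class of sources.

Our examples have a large order and very weak correlations, and we do not suggest that they describe real data. The order 1429 has not been optimised. Since the first question of Corollary 1 is trivial at order 1, it remains to find the order at which it becomes undecidable. The same comparisons could also be studied for the positive and negative borders.
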